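# The Minimum Communication Data Rate for Size-Independent Stability of Rings of Identical Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees for quantized distributed model predictive control (DMPC) are sufficient conditions, and they do not say how many bits are really needed. This work determines that number for a ring of identical linear agents with nearest-neighbour dynamic coupling, controllable at every spatial frequency. Each agent measures its own and its neighbours' states exactly, and bounds on the initial state and the disturbances are known. Each link carries $T$ bits per sampling period in each direction, in $K$ rounds. We give a closed formula for the infimum of the decay factors that can be guaranteed with an overshoot independent of the number of agents. It involves finitely many *front modes* $(z,\mu)$, the uncontrollable modes seen by an observer who travels one agent per period. If every mode has $|\mu|<1$, no data are needed. Otherwise, size-independent exponential stability is possible if and only if $T>\sum\log_2^+|\mu|$ for both directions of travel and $|\mu||z|^K<1$ for every mode. Strictly below either threshold, every controller has transients exponential in the number of agents. Above both, a predictive controller that also signals through the plant achieves stability without any estimate of the global state.

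## I. Introduction

DMPC replaces a central optimizer with messages between neighbouring agents, and these messages must fit into one sampling period. A designer therefore needs to know how many bits a link must carry for the closed loop to be stable. In this paper, we answer this question for rings of identical linear agents, with stability required to be uniform in the number $M$ of agents.

In [2], a distributed gradient method is shown to converge with progressively refined quantizers. Yang, Wang, Manzie and Pu [1] place this method in a DMPC loop, with $K$ iterations of $n$ bits under the budget $nK\le T$. They adapt the quantizers using an estimate of the global state and prove input-to-state stability by a small-gain argument. Their minimum data rate is the least $nK$ that meets their sufficient conditions, and necessity is left open [1, Remarks 4 and 5]. The communication budget in [3] is likewise only sufficient.

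Necessary and sufficient rates are known for a single loop [4], [5], and have been studied for decentralized plants of fixed size [6]–[9]. These results do not settle the question. The agents of [1] have decoupled dynamics and constraints, so local controllers can stabilize them with $T=0$. Even with coupled dynamics, a controllable, observable and strongly connected plant of fixed size needs no links, because its controllers can signal through it [10], [11]. As we shall see, the price can be an overshoot that is exponential in $M$.

Size-independent guarantees are studied in [12]–[15], and an impossibility result for vehicle strings is given in [16]. These works restrict the range or the delay of communication, and they give no threshold in bits. For quantized coordination, [17] asks whether there is a size-independent bound comparable to the single-loop theorem. We know of no earlier result that gives the exact data rate of a given coupled plant for size-independent stability.

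We consider nearest-neighbour rings that are controllable at every spatial frequency. As in [1], agents measure their neighbours' states exactly. Bounds on the initial state and the disturbances are known. In this setting, we make the following contributions:

- We prove a lower bound on the size-independent decay factor of every controller that uses $T$ bits and $K$ rounds. Signalling through the plant defeats any fixed cut of the network, so we count the bits that overtake a *moving* cut.
- We construct a predictive controller that attains every decay factor above this bound. Its quantizers travel around the ring, and it uses only local information.
- We deduce the minimum data rate for size-independent exponential stability, and the exact counterpart of the design problem $\min nK$ of [1]. Strictly below the threshold, no DMPC scheme can satisfy compact state constraints on more than an exponentially small ball of initial states.

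Several ideas are borrowed. The volume and covering arguments come from [4], [5]. Signalling through the plant goes back to [10] and is related to cuts in [18]. Superposing localized responses is the principle of [13]. Growth rates in moving frames appear in [19], [20], and reachability modules are standard for systems over rings [21].

## II. Preliminaries

Let $\|\cdot\|$ be the Euclidean norm. Logarithms have base 2, and $\log^+a=\max(0,\log a)$. We set $0^0=1$ and $\max\emptyset=0$. A *constant* does not depend on $M$ or on the time $t$.

A finitely supported sequence $(g_i)$ is identified with the Laurent polynomial $g(z)=\sum_i g_iz^i$. For an integer interval $I=[a,b]$, let $I^{+k}=[a-k,b+k]$. For large $M$, intervals of bounded length are identified with arcs of the ring. We use two standard facts.

**Lemma 1.** (i) For $0<\theta\le1$, the unit ball of $\mathbb R^e$ contains a $\theta$-net with at most $(3/\theta)^e$ points. (ii) Two commuting real matrices have a common block lower triangular form in which each diagonal block is multiplication by a scalar on $\mathbb R$ or on $\mathbb R^2\cong\mathbb C$.

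*Proof.* For (i), take a maximal $\theta$-separated set and compare volumes. For (ii), the real and imaginary parts of a common eigenvector span an invariant subspace. Induct on the quotient. ∎

## III. Distributed Control with Limited Data Rates

### A. Plant and Protocols

Consider agents $i\in\mathbb Z/M\mathbb Z$ with states $x_{i,t}\in\mathbb R^m$, inputs $u_{i,t}\in\mathbb R^{m_u}$ and dynamics

$$x_{i,t+1}=A_1x_{i-1,t}+A_0x_{i,t}+A_{-1}x_{i+1,t}+Bu_{i,t}+w_{i,t}.\tag{1}$$

The free dynamics multiply $g(z)$ by $A(z)=A_1z+A_0+A_{-1}z^{-1}$.

**Assumption 1.** The pair $(A(z),B)$ is controllable for every $|z|=1$.

Under this assumption the controllability matrix has a right inverse that is analytic near the unit circle. A central controller can thus remove any initial state in $m$ steps, with a gain independent of $M$.

Let $T,K\ge0$ be integers. In period $t$ of a *$(T,K)$-protocol*, agent $i$ does the following.

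1. It measures $x_{i-1,t}$, $x_{i,t}$ and $x_{i+1,t}$.
2. It sends a binary word to each neighbour in each of $K$ synchronous rounds. The word lengths are scheduled in advance and may be zero. On each directed link they total at most $T$ per period.
3. It applies $u_{i,t}$.

Words and inputs are arbitrary functions of what the agent has measured and received so far. They may depend on $i$, $t$, $M$ and the model. Any DMPC scheme whose remaining information passes over these links is such a protocol.

**Definition 1.** A factor $\rho>0$ is *attainable* if there is a constant $G$ such that, for every sufficiently large $M$, some $(T,K)$-protocol guarantees

$$\|x_{i,t}\|\le G\rho^t,\qquad \|u_{i,t}\|\le G\rho^t\qquad\text{for all }i,t,\tag{2}$$

whenever $\|x_{i,0}\|\le1$ and $\|w_{i,t}\|\le\rho^{t+1}$ for all $i,t$. *Size-independent exponential stability* means that some $\rho<1$ is attainable.

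### B. Front Modes and Charges

Observers who move one agent per period to the left and to the right see the polynomial matrices

$$F_-(z)=zA(z),\qquad F_+(z)=zA(1/z).$$

Fix one sign and omit it. Let $\mathcal R\subseteq\mathbb R[z]^m$ be the set of sums $\sum_{k<m}F^kBf_k$ with $f_k\in\mathbb R[z]^{m_u}$. It is invariant under $z$, and under $F$ by the Cayley–Hamilton theorem.

By the adjugate formula, each $m\times m$ minor of $[B,FB,\dots,F^{m-1}B]$ annihilates $\mathbb R[z]^m/\mathcal R$. By Assumption 1, at each point of the unit circle some minor is nonzero. Hence the quotient is finite-dimensional, and multiplication by $z$ on it has no eigenvalue of modulus one.

Let $H$ be the spectral subspace for the eigenvalues in $|z|<1$. Let $Z$ and $\Lambda$ be the commuting maps induced on $H$ by $z$ and $F$. The quotient map followed by the spectral projection is a surjection $\pi:\mathbb R[z]^m\to H$ with

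$$\pi(zg)=Z\pi(g),\qquad \pi(Fg)=\Lambda\pi(g),\qquad\pi(Bf)=0.\tag{3}$$

Let $p$ be the characteristic polynomial of $z$ on the complementary spectral subspace. Its zeros lie in $|z|>1$, and

$$\pi(g)=0\ \Longrightarrow\ pg\in\mathcal R.\tag{4}$$

**Definition 2.** The *front modes* $\mathcal F_\pm$ are the pairs $(z,\mu)$ of diagonal entries in a simultaneous complex triangular form of $(Z_\pm,\Lambda_\pm)$, listed with multiplicity.

Common left eigenvectors are functionals $g\mapsto v^\top g(z)$. Apart from multiplicity, the front modes are therefore the solutions of

$$\operatorname{rank}[\mu I-F_\pm(z),\ B]<m,\qquad |z|<1.$$

We will show that the critical decay factor is

$$\rho^*(T,K):=\max\left\{\max_{(z,\mu)}|\mu||z|^K,\ \ \max_{S}\Big(2^{-T}\prod_{(z,\mu)\in S}|\mu|\Big)^{1/|S|}\right\}.\tag{5}$$

The first maximum is over all front modes. The second is over the nonempty sublists $S$ of $\mathcal F_-$ and the nonempty sublists of $\mathcal F_+$.

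For a state $g$ supported in $I=[a,b]$, define its left and right *charges*

$$c_-(I,g)=\pi_-\big(z^{-a}g(z)\big),\qquad c_+(I,g)=\pi_+\big(z^{b}g(1/z)\big).\tag{6}$$

We call $(I,g)$ *neutral* if both vanish. Two rules follow from (3).

- **(C1)** If $u$ is supported in $I^{+1}$, then $c_\pm(I^{+1},Ag+Bu)=\Lambda_\pm c_\pm(I,g)$.
- **(C2)** Extending $I$ by $d$ sites to the left multiplies $c_-$ by $Z_-^d$ and leaves $c_+$ unchanged. The mirror statement holds on the right.

By (C1), the agents who can learn of $g$ without using the links cannot affect its charges. By (C2), the charges shrink when news of $g$ travels farther. The next two lemmas show that every charge occurs, and that charges are the only obstruction to removing $g$ without the links.

**Lemma 2.** There are an integer $\ell$ and linear maps $\iota_\pm$ from $H_\pm$ to states supported in $[0,\ell]$ such that $\iota_\pm(\eta)$ has charges $c_\pm=\eta$ and $c_\mp=0$ on $[0,\ell]$.

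*Proof.* Let $V$ be a linear right inverse of $\pi_-$, and let $\chi$ be the characteristic polynomial of $Z_+$. The polynomial $\tilde\chi(z)=z^{\deg\chi}\chi(1/z)$ has no zero in $|z|\le1$, so $\tilde\chi(Z_-)$ is invertible. Put

$$g=\iota_-(\eta):=\tilde\chi\cdot V\big(\tilde\chi(Z_-)^{-1}\eta\big).$$

Then $\pi_-(g)=\eta$. For all large $\ell$, $z^\ell g(1/z)$ is $\chi(z)$ times a polynomial vector, so $c_+=0$ because $\chi(Z_+)=0$. The map $\iota_+$ is obtained by reflection. ∎

**Lemma 3.** There is a horizon $N$, depending only on the plant, such that the following problem is feasible for every neutral $(I,g)$:

$$\begin{aligned}\min\ &\sum_{k=0}^{N-1}\|g^{(k)}\|^2+\|u^{(k)}\|^2\\ \text{s.t. }&g^{(0)}=g,\quad g^{(k+1)}=Ag^{(k)}+Bu^{(k)},\quad g^{(N)}=0,\\ &\operatorname{supp}u^{(k)}\subseteq I^{+(k+1)}.\end{aligned}\tag{7}$$

*Proof.* Let $W=[B,AB,\dots,A^{m-1}B]$. Its kernel over $\mathbb R[z,z^{-1}]$ is finitely generated. Choose generators whose exponents lie in some $[0,N_0]$, and set $N=m+N_0$.

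Let $I=[a,b]$. Call $\nu=(\nu_0,\dots,\nu_{m-1})$ *left-admissible* if each $\nu_k$ has no exponent below $a-N+k$. Call it *right-admissible* if each $\nu_k$ has no exponent above $b+N-k$. It suffices to solve $W\nu=A^Ng$ with $\nu$ admissible on both sides. We can then take $u^{(N-1-k)}=-\nu_k$ and all other inputs zero.

By (C1), $(I^{+N},A^Ng)$ is neutral. By (4),

$$p_-(z)A^Ng=W\nu^-,\qquad p_+(1/z)A^Ng=W\nu^+,$$

with $\nu^-$ left-admissible and $\nu^+$ right-admissible. For large $j$, the vector $z^j\nu^+$ is left-admissible and $z^jp_+(1/z)$ is a polynomial with all zeros in $|z|<1$. This polynomial is coprime to $p_-$, so there are polynomials $\alpha,\beta$ with $\alpha p_-+\beta z^jp_+(1/z)=1$. Thus $\nu'=\alpha\nu^-+\beta z^j\nu^+$ is a left-admissible solution. By reflection, there is a right-admissible solution $\nu''$.

The difference $\nu'-\nu''$ is a real linear combination of shifted generators $z^j\varphi$ of the kernel. The terms with $j\ge a$ are left-admissible, and the terms with $j<a$ are right-admissible. Let $\varphi'$ and $\varphi''$ be their respective sums. Then $\nu'-\varphi'=\nu''+\varphi''$ is a solution admissible on both sides. ∎

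## IV. Real-Time Predictive Control Framework with Moving Quantizers

In this section, we suppose that $\rho^*(T,K)<1$, $\|x_{i,0}\|\le1$ and $\|w_{i,t}\|\le1$. We design a controller that keeps all signals bounded. Exponential decay will follow by rescaling.

For now we also allow a *side channel*. At the end of each period, every agent broadcasts one symbol from a finite alphabet, and both neighbours receive it at the start of the next period. Section V-B removes this channel.

### A. Packets and Stations

The agents maintain a prediction of the state as a sum of packets. A *packet* at time $t$ is a pair $(I,g)$, with $g$ supported in $I$, that is known to all agents in $I^{+1}$ before the rounds of period $t$. These agents can apply an input $u$ to it, after which it becomes $(I^{+1},Ag+Bu)$. The side channel informs the two additional agents who must then know it. The intervals follow a fixed schedule, and only the values $g$ depend on measurements.

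The applied input is the sum of the packet inputs. The *residual* $r_t$ is the state minus the sum of all packets. Propagating the packets gives $r_{t+1}=Ar_t+w_t$.

Neutral packets are removed using (7), and charges are collected at moving stations. We describe the left-moving stations and omit the sign. The right-moving stations are their mirror images and use the opposite direction of each link.

Write $H=H^0\oplus H^1$, where $Z$ is nilpotent on $H^0$ and invertible on $H^1$. Both summands are $\Lambda$-invariant. Every $y\in\mathbb Z/M\mathbb Z$ labels an $H^0$-*station*. The labels of the $H^1$-stations have consecutive gaps in $[L,2L)$, with $L$ chosen below. For either type, $d$ denotes the gap to the next station on the left.

At time $t$, station $y$ occupies $[y-t,y-t+\ell]$. The *carrier* of $\eta$ at this station is the packet on that interval with value $z^{y-t}\iota(\eta)$.

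### B. Off-line Stage

*Quantizers.* In each summand, fix a basis as in Lemma 1(ii). Let block $j$ have dimension $e_j$ and scalars $z_j,\mu_j$. Time is divided into *frames* of $\tau$ periods. Put

$$\theta_j=\min\{1,\ 1/(2|\mu_j|^\tau)\}.$$

Given a range $R_j$, the quantizer maps a block $\eta_j$ with $|\eta_j|\le R_j$ to a net point $q_j$ with

$$|q_j|\le R_j,\qquad|\eta_j-q_j|\le\theta_jR_j.$$

If every mode has $|\mu|<1$, choose $\tau$ so that all $\theta_j=1$. Then take $q=0$ and $L=1$, and transmit nothing.

Otherwise, $\rho^*<1$ implies $T,K\ge1$ and $\sum_{\mathcal F_\pm}\log^+|\mu|<T$. Let the word length $n$ be any divisor of $T$ with $T/n\le K$, for example $n=T$. By Lemma 1(i), the index of $q$ in summand $H^k$ fits into $s_k$ words, where, whatever the ranges,

$$s_0+s_1\le\frac1n\Big(\tau\sum_{\mathcal F}\log^+|\mu|+3\dim H\Big)+2\le\frac{\tau T}{n}.\tag{8}$$

We fix $\tau$ so large that the last inequality holds for both directions.

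*Link schedule.* Relay $y$ is a memory hosted by agent $y-t-1$ in period $t$. It is handed to the left over the side channel at the end of each period. It can send to relay $y-1$ over the link between their hosts, and distinct relays use distinct links.

Number the rounds consecutively from zero. Suppose a relay lies $k\ge0$ labels to the left of the nearest $H^1$-station on its right. Its *slots* are the rounds congruent to $k,\dots,k+T/n-1$ modulo $K$. It sends one word per slot, and hence $T$ bits per period.

The relay of an $H^1$-station sends the index of $q$ in its first $s_1$ slots of a frame. Each following relay forwards a word in the round after receiving it, until the next station is reached. This takes at most $\tau K+d$ rounds. The index therefore arrives within $\delta$ periods, where $\delta$ is the least multiple of $\tau$ that is at least $\tau+d/K$.

This traffic repeats every frame, so it occupies at most $s_1$ of the $\tau T/n$ slots of any relay in any frame. By (8), the other slots can carry the index of each $H^0$-station over its single hop. For these stations, $d=1$ and $\delta=\tau$.

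*Spacing.* Let $\bar\mu_j=\max(1,|\mu_j|)$. Since $\rho^*<1$, we have $|z_j|^K\bar\mu_j<1$. Since $\delta\le d/K+2\tau$, we can fix $L$ so large that

$$|z_j|^d|\mu_j|^\delta\le\big(|z_j|^K\bar\mu_j\big)^{d/K}\bar\mu_j^{2\tau}\le\tfrac14\tag{9}$$

for every block of $H^1$ and every $d\ge L$. On $H^0$ the left side is zero.

Finally, fix a multiple $\tau_0$ of $\tau$ with $2\tau_0\ge2L+\ell$. The ranges $R_j$ are chosen in Proposition 1.

### C. On-line Stage

Packets are created as *fresh*, *kept* or *shipped*, and they evolve with zero input until they are due. A due packet is *settled*: carriers are subtracted from it and deposited at stations, as follows.

- **(a)** A fresh packet is due after $\tau_0$ periods. Let its left charge then be $c^0+c^1\in H^0\oplus H^1$. Deposit $c^0$ at the $H^0$-station that starts at its left end. Deposit $Z^{-k}c^1$ at the first $H^1$-station that starts $k\ge0$ sites to the right of that end. Treat the right charge symmetrically.
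- **(b)** A kept carrier of $\eta-q$ is due after $\tau$ periods. Deposit $\Lambda^\tau(\eta-q)$ at the same station.
- **(c)** A shipped carrier of $q$ is due after $\delta$ periods. Extend its interval by $d$ sites to the left, and deposit $Z^d\Lambda^\delta q$ at the next station.

Each deposited carrier lies inside the interval of the settled packet. In (a), this holds because $k<2L$ and $2\tau_0\ge2L+\ell$. By (C1), (C2) and Lemma 2, the remainder of the settled packet is neutral.

> **Algorithm 1: Predictive Control with Moving Quantizers**
>
> **Off-line stage:** choose $\tau$, $L$, $\tau_0$ and the ranges $R_j$. Start with no packets.
>
> **On-line stage:** in period $t$, carry out Steps 1–3 if $\tau$ divides $t$, and always carry out Steps 4 and 5.
>
> 1. Settle all due packets. For each neutral remainder, solve (7) to obtain its next $N$ inputs.
> 2. At each station, add the deposits and round the coordinates to the nearest integers, giving $\eta$. Quantize $\eta$ to $q$. Replace the deposited carriers by a kept carrier of $\eta-q$ and a shipped carrier of $q$.
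> 3. At each site $i$, round $r_{i,t}$ to the nearest integer vector, and make that vector a fresh packet on $[i,i]$.
> 4. Run the $K$ rounds of the link schedule.
> 5. Apply the sum of the packet inputs and propagate the packets. Delete the neutral packets that have completed their $N$ steps. Pass packets and relays on over the side channel.

When nothing is transmitted, the shipped carriers are zero and are omitted.

## V. Stability Analysis and the Minimum Data Rate

In this section, we show that Alg. 1 keeps the ring bounded, remove its side channel, and prove a matching lower bound. The proofs of Propositions 2 and 3, Theorem 1 and its corollaries are in the Appendix.

### A. Boundedness Guarantee

**Proposition 1.** Suppose Assumption 1 holds and $\rho^*(T,K)<1$. There are constants $R_j$ and $G$, and a side alphabet of constant size, with the following property. For all large $M$, Alg. 1 can be implemented with $T$ bits and $K$ rounds per period. It guarantees $\|x_{i,t}\|,\|u_{i,t}\|\le G$ whenever $\|x_{i,0}\|,\|w_{i,t}\|\le1$.

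*Proof.* **(i) Residual.** After Step 3, every entry of the residual has modulus at most $1/2$. It then follows $r_{t+1}=Ar_t+w_t$ for $\tau$ periods. Step 1 does not change it. Step 2 adds the carriers of the rounding errors, of which at most $4(\ell+1)$ cover any site. The residual and the fresh packets are therefore bounded by a constant that does not depend on the ranges $R_j$.

**(ii) Quantizer ranges.** We show by induction over frames that $|\eta_j|\le R_j$ at every station. In one frame a station receives at most $2L$ deposits of type (a), one of type (b) and one of type (c). By triangularity, (i), (9) and the induction hypothesis, its new value satisfies

$$\begin{aligned}|\eta_j|&\le|\mu_j|^\tau\theta_jR_j+|z_j|^d|\mu_j|^\delta R_j+C\Big(1+\sum_{k<j}R_k\Big)\\&\le\tfrac34R_j+C\Big(1+\sum_{k<j}R_k\Big).\end{aligned}\tag{10}$$

The constant $C$ accounts for the fresh deposits, the rounding, and the off-diagonal blocks of $\Lambda^\tau$ and $Z^d\Lambda^\delta$. It does not depend on the ranges. The recursive choice $R_j=4C(1+\sum_{k<j}R_k)$ closes the induction.

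**(iii) Bounds.** Packets have bounded lifetimes and lengths, so a bounded number of them cover any site. Each packet, and its neutral remainder, is determined by the schedule and one *tag*. The tag is the rounded residual for a fresh packet, $\eta$ for a kept packet and $q$ for a shipped packet. By (i) and (ii), tags lie in a fixed finite set. Hence the packet values and the unique solutions of (7) are bounded. Together with (i), this bounds $x$ and $u$.

**(iv) Information.** Each agent broadcasts the tags of the packets $(I,g)$ for which it lies in $I^{+1}$. It also broadcasts the words that its relays hold for packets not yet settled. This is a bounded number of bits, and it keeps every packet known on $I^{+1}$ during propagation.

In (c), the $d$ additional agents that must know the packet host the relays $y-d,\dots,y-1$, all of which have received $q$. In Step 2, the agents within distance one of a station know all its deposits, since the station lies inside each depositing packet. They include the host of its relay. In Step 3, agents $i-1$, $i$ and $i+1$ measure $x_{i,t}$ and know every packet covering $i$, so they compute the same fresh packet. ∎

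### B. Removal of the Side Channel

An agent can show a symbol to its neighbours by moving its own state. The difficulty is that this excites the plant, and the agents who must cancel the excitation need to learn the symbol in time.

**Proposition 2.** Let $B\ne0$. Suppose a controller with a side alphabet of constant size guarantees a constant bound on $x$ and $u$ for all large $M$, whenever $\|x_{i,0}\|,\|w_{i,t}\|\le1$. Then a protocol without a side channel, sending the same words over the links, does so with another constant.

### C. Lower Bound for All Protocols

**Proposition 3.** Suppose Assumption 1 holds and $0<\rho<\rho^*(T,K)$. There is $c>0$ with the following property. For all large $M$ and every $(T,K)$-protocol, some initial state with $\max_i\|x_{i,0}\|\le1$ yields, with $w=0$,

$$\|x_{i,t}\|\ge\exp(cM)\,\rho^t\quad\text{for some }i\text{ and some }t\le M.$$

### D. Conditions on the Communication Parameters for Stability

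**Theorem 1.** Consider the ring (1) under Assumption 1, controlled by $(T,K)$-protocols, and let $\rho^*(T,K)$ be given by (5).

1. Every $\rho>\rho^*(T,K)$ is attainable. If $T=nK$ for an integer $n$, it is attainable with $n$ bits in every round.
2. No $\rho<\rho^*(T,K)$ is attainable. For such $\rho$, the overshoot $G$ in (2) must grow exponentially in $M$, even without disturbances.

To state the stability threshold, define

$$h=\max_\pm\sum_{(z,\mu)\in\mathcal F_\pm}\log^+|\mu|,\qquad v=\max_{(z,\mu):\ z\neq0}\frac{\log^+|\mu|}{\log(1/|z|)}.$$

**Corollary 1.** Suppose Assumption 1 holds. If every front mode has $|\mu|<1$, size-independent exponential stability is possible with $T=0$. Otherwise it is possible if and only if

$$T>h\quad\text{and}\quad K>v.$$

In the second case, the minimum data rate is $\lfloor h\rfloor+1$. If each round is charged $n\ge1$ bits, as in the budget of [1], then

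$$\min nK=\lfloor\max(h,v)\rfloor+1,$$

and the minimum is attained with one-bit words.

Now let all agents have the same compact state and input constraint sets, with the origin in their interiors. Let $\kappa_M$ be the supremum of the $\kappa$ for which some $(T,K)$-protocol satisfies the constraints at all times whenever $\|x_{i,0}\|,\|w_{i,t}\|\le\kappa$.

**Corollary 2.** Suppose Assumption 1 holds.

1. If $\rho^*>1$, which is the case when $T<h$ or $K<v$, then $\kappa_M$ tends to zero exponentially in $M$.
2. If $\rho^*<1$, then $\liminf_M\kappa_M>0$. Moreover, each $\rho\in(\rho^*,1)$ has a constant $G'$ with the following property. For all large $M$ and any known bounds $\|x_{i,0}\|\le\bar x$ and $\|w_{i,t}\|\le\bar w$, some protocol guarantees $\|x_{i,t}\|\le G'(\rho^t\bar x+\bar w)$.

**Remark 1.** For decoupled agents, $F_\pm=zA_0$ and every front mode is $(0,0)$. For identical agents of the type considered in [1], communication thus serves the coupled cost and is not needed for stability.

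**Remark 2.** Proposition 3 holds a fortiori if agents measure only their own states. The upper bound does use the neighbours' measurements. Its constant $G$ is independent of $M$ but can be very large, mainly because of Proposition 2. We do not claim that the quantized gradient scheme of [1] reaches the threshold.

**Remark 3.** The protocol tolerates small model errors. Suppose $w_{i,t}$ is a nonlinear or agent-dependent term with $\|w_{i,t}\|\le(\rho/G)\max_j\max(\|x_{j,t}\|,\|u_{j,t}\|)$. Then (2) still holds, by induction on $t$.

## VI. Transport and Storage Examples

*Transport with actuation delay.* Let

$$\xi_{i,t+1}=a_1\xi_{i-1,t}+a_0\xi_{i,t}+a_{-1}\xi_{i+1,t}+u_{i,t-\Delta},\qquad\Delta\ge1,$$

where the state of agent $i$ consists of the scalar $\xi_i$ and its $\Delta$ pending inputs. For $k=0,\dots,\Delta$, the vectors $F_-^kB$ are $z^k$ times distinct coordinate vectors, the last being that of $\xi$. Hence Assumption 1 holds.

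The $\xi$-coordinate contributes the invariant subspace $\mathbb R[z]/(z^\Delta)$ of $H_-$. On it, $\Lambda_-$ multiplies by $a_{-1}+a_0z+a_1z^2$, and on the quotient $\Lambda_-$ is nilpotent. Thus $(0,a_{-1})$ occurs $\Delta$ times in $\mathcal F_-$, and the remaining modes are $(0,0)$. The same holds for $(0,a_1)$ in $\mathcal F_+$. With $a=\max(|a_1|,|a_{-1}|)$ and $K\ge1$,

$$\rho^*=a\,2^{-T/\Delta}.$$

For $a\ge1$, size-independent exponential stability therefore requires exactly $T>\Delta\log a$. The rate is proportional to the delay, and it does not depend on the local instability $a_0$. For a single loop the opposite is true: the rate is $\log^+|a_0|$, whatever the delay.

*Storage chain.* Let $0<\zeta<1$ and

$$\xi_{i,t+1}=\lambda\xi_{i,t}+f_{i-1,t}-\zeta f_{i,t},\qquad f_{i,t+1}=u_{i,t}.$$

The pair $(A(z),B)$ is uncontrollable only at $z=\zeta$. Here $H_-=\mathbb R[z]/(z(z-\zeta))$, $\Lambda_-=\lambda Z_-$ and $H_+=0$. Hence

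$$\rho^*=|\lambda|\zeta\,\max\big(\zeta^K,\,2^{-T}\big).$$

For $\lambda=2$ and $\zeta=0.9$, we get $h\approx0.85$ and $v\approx5.58$. One bit per link and period, relayed in six rounds, gives size-independent exponential stability. With five rounds, transients are exponential in $M$ at every data rate.

The zero $z=\zeta$ of $\det[B,F_-B]$ is simple, so this front mode persists under small changes of the matrices in (1). A positive minimum data rate thus occurs on an open set of single-input plants.

## VII. Conclusions

We determined the minimum data rate and the critical decay factor for size-independent stabilization of a ring of identical linear agents. The results assume controllability at every spatial frequency, exact measurement of neighbouring states, and known bounds on the initial state and the disturbances. The required rate is the entropy of the uncontrollable modes in a moving frame. Exact thresholds for general graphs, for heterogeneous agents, and for agents that measure only their own states remain open. So does the smallest overshoot that is possible above the threshold.

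## Appendix

### A. Proof of Proposition 2

**A finite signal.** Choose $b$ with $Bb\ne0$, and let $\omega$ be the time-delay variable. Put

$$Y=\omega\operatorname{adj}(I-\omega A(z))Bb=\sum_{j,t}Y_{j,t}z^j\omega^t.$$

Then $Y_{0,1}=Bb$, and $Y_{j,t}\ne0$ implies $|j|+1\le t\le m$. For real numbers $\phi_k$, define

$$\phi=\sum_{|k|\le m}\phi_kz^k\omega^{|k|},\qquad X=\phi Y,\qquad U=\phi\det(I-\omega A(z))\,b.\tag{11}$$

Since $(I-\omega A)X=\omega BU$, the coefficients $(X_{j,t},U_{j,t})$ form a finitely supported trajectory of (1), with $w=0$ and zero initial state.

Each $X_{j,t}$ is linear in $(\phi_k)$. By avoiding finitely many proper subspaces, we choose $(\phi_k)$ so that no cancellation occurs:

$$\operatorname{supp}X=\operatorname{supp}Y+\{(k,|k|):|k|\le m\}.$$

**The signal is seen in time.** Let $t(j)$ be the first time at which $X_{j,t}\ne0$. We claim that every $j\neq0$ with $t(j)<\infty$ has a neighbour $j'$ with $t(j')<t(j)$.

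For $|j|\le m$ we have $t(j)=|j|+1$, which gives the claim. For $|j|>m$, write $(j,t(j))=(j_0,t_0)+(k,|k|)$ with $(j_0,t_0)\in\operatorname{supp}Y$. Then $k\ne0$. Moving $k$ one step towards zero gives a point of $\operatorname{supp}X$ at a neighbour of $j$ at time $t(j)-1$.

Now let $U_{j,t}\ne0$ with $j\neq0$. Then $BU_{j,t}\ne0$. By (1), either $X_{j',t}\ne0$ for some $|j'-j|\le1$, or $X_{j,t+1}\ne0$. In the second case, the claim gives a neighbour with $t(j')\le t$. In both cases, by time $t$ agent $j$ has measured a state in which $X$ is nonzero.

**Superposition.** Write the side symbols as $\sigma_{j,k}\in\{0,\dots,\bar\sigma\}$, for agent $j$ and period $k$. Join two points $(j,k)$ if the corresponding translates of $\operatorname{supp}X$ meet. This graph has bounded degree, so it has a proper colouring $\gamma(j,k)\in\{1,\dots,\bar\gamma\}$ with $\bar\gamma$ constant.

Let $(x^\circ,u^\circ)$ be the trajectory of the given controller, and let $G$ be its bound. For each symbol, the new protocol adds a translate of $U$ with amplitude $\Gamma^{\gamma(j,k)}\sigma_{j,k}$ to $u^\circ$. The state is then

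$$x_{i,t}=x^\circ_{i,t}+\sum_{j,\ k<t}\Gamma^{\gamma(j,k)}\sigma_{j,k}X_{i-j,\,t-k}.\tag{12}$$

The terms with $X_{i-j,t-k}\ne0$ have distinct colours. Let $X_{\min}$ and $X_{\max}$ be the least and greatest norms of the nonzero coefficients of $X$. Choose the constant $\Gamma$ so large that

$$\Gamma^\gamma X_{\min}>2\Big(G+\bar\sigma X_{\max}\sum_{1\le\gamma'<\gamma}\Gamma^{\gamma'}\Big),\qquad\gamma=1,\dots,\bar\gamma.$$

An agent that measures $x_{i,t}$ can then decode the symbols of these terms in decreasing order of colour. Subtracting the terms, it recovers $x^\circ_{i,t}$ exactly.

It remains to check, by induction on $t$, that the agents can produce these inputs. Suppose (12) holds up to time $t$. Each agent recovers its three measurements of $x^\circ$. Since $X_{0,1}\ne0$, it also recovers its neighbours' symbols of period $t-1$. It can therefore run the given controller in period $t$. As shown above, it has decoded every symbol of another agent for which it must now apply a nonzero coefficient of $U$. Hence (12) holds at time $t+1$.

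The added terms are bounded in number and size, so $x$ and $u$ are bounded by a constant. ∎

### B. Proof of Proposition 3

By reflection, we may assume that a term of (5) exceeding $\rho$ comes from $\mathcal F_-$. We omit the sign. Label the agents by the integers in $(-M/2,M/2]$.

Consider $w=0$ and the initial states $\varepsilon\iota(\eta)$ with $\|\eta\|\le1$. The constant $\varepsilon>0$ is chosen so that $\|x_{i,0}\|\le1$. Put $D=\lfloor M/4\rfloor$ and $t_*=\lfloor c_1M\rfloor$, where $c_1>0$ is a small constant. Let $G$ be the supremum of $\|x_{i,t}\|\rho^{-t}$ over these initial states, all $i$ and all $t\le t_*$. We may assume that $G$ is finite. The constants below do not depend on the protocol.

**Finite speed.** In one period, information moves one site through a measurement and $K$ sites through the links. By induction, $x_{i,t}$ does not depend on $\eta$ unless $i\in[0,\ell]^{+(K+1)t}$. Likewise, the data of agent $i$ at the end of period $t$ do not depend on $\eta$ unless $i\in[0,\ell]^{+(K+1)(t+1)}$. For small $c_1$ and large $M$, these intervals stay inside $(-M/8,M/8)$ up to time $t_*$. Nothing that depends on $\eta$ therefore travels around the ring.

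**Charge behind a moving cut.** Fix $d\in\{0,Kt_*\}$. Put $a_t=-d-t$ and

$$g_t(z)=\sum_{k=0}^Dx_{a_t+k,\,t}\,z^k.$$

Comparing coefficients in (1) gives

$$g_{t+1}=Fg_t+Bf_t+\beta_t(a_t)-z^{D+1}\beta_t(a_t+D+1),$$

where $f_t$ is a polynomial vector of inputs and

$$\beta_t(a)=A_0x_{a-1,t}+A_1x_{a-2,t}+zA_1x_{a-1,t}.$$

We have $\pi(g_0)=\varepsilon Z^d\eta$. Applying (3) and iterating,

$$\pi(g_{t_*})=\varepsilon\Lambda^{t_*}Z^d\eta+\psi(\eta)-\sum_{t<t_*}\Lambda^{t_*-1-t}Z^{D+1}\pi\big(\beta_t(a_t+D+1)\big),$$

where $\psi(\eta)=\sum_{t<t_*}\Lambda^{t_*-1-t}\pi(\beta_t(a_t))$.

The powers of $Z$ decay geometrically, so $\|\pi(g_{t_*})\|\le C_1G\rho^{t_*}$. The last sum has norm at most

$$C_1G\rho^{t_*}\cdot t_*\max(1,\|\Lambda\|/\rho)^{t_*}\|Z^{D+1}\|.$$

The factor after the dot is at most one if $c_1$ is small and $M$ is large. Hence

$$\|\varepsilon\Lambda^{t_*}Z^d\eta+\psi(\eta)\|\le2C_1G\rho^{t_*}.\tag{13}$$

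The vector $\psi(\eta)$ depends only on the states $x_{a_t-1,t}$ and $x_{a_t-2,t}$ ahead of the cut.

**Too few rounds.** Suppose $|\mu||z|^K>\rho$ for some mode, and take $d=Kt_*$. Since $a_t-1<-(K+1)t$ for $t\le t_*$, the vector $\psi$ does not depend on $\eta$. Applying (13) to $\eta$ and $-\eta$ gives

$$2C_1G\rho^{t_*}\ge\varepsilon\|(\Lambda Z^K)^{t_*}\|\ge\varepsilon\big(|\mu||z|^K\big)^{t_*}.$$

Thus $G$ grows exponentially in $t_*$.

**Too few bits.** Suppose a sublist $S$ satisfies $\prod_S(|\mu|/\rho)>2^T$, and take $d=0$. We claim that the following are determined by the words sent from agent $-k-1$ to agent $-k-2$ in the periods $k<t$:

- the states $x_{i,t}$ with $i\le-t-1$;
- the data held by the agents $i\le-t-2$ before the rounds of period $t$.

This is true for $t=0$. In period $t$, the only new $\eta$-dependent data that reach the agents $i\le-t-2$ during the rounds are the words from agent $-t-1$. Their inputs, together with the states $x_{i,t}$ for $i\le-t-1$, determine $x_{i,t+1}$ for $i\le-t-2$. These states include all the $\eta$-dependent measurements that the agents $i\le-t-3$ take next. The claim follows by induction, so $\psi$ takes at most $2^{Tt_*}$ values.

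Let $E$ be the real spectral subspace of $\Lambda$ for $|\mu|>\rho$, and let $e\ge1$ be its dimension. By (13), the image of its unit ball under $\varepsilon\Lambda^{t_*}$ is covered by $2^{Tt_*}$ balls of radius $2C_1G\rho^{t_*}$. Comparing $e$-dimensional volumes gives

$$\Big(\frac{2C_1G}{\varepsilon}\Big)^e\ge\Big(2^{-T}\prod_{|\mu|>\rho}\frac{|\mu|}{\rho}\Big)^{t_*}.$$

The base on the right exceeds one, so $G$ again grows exponentially in $t_*=\lfloor c_1M\rfloor$. ∎

### C. Proof of Theorem 1

Part 2 is Proposition 3. For Part 1, substitute

$$\tilde x_t=\rho^{-t}x_t,\qquad\tilde u_t=\rho^{-t-1}u_t,\qquad\tilde w_t=\rho^{-t-1}w_t.$$

These variables satisfy (1) with $A/\rho$ in place of $A$. The modules $\mathcal R_\pm$ are unchanged, and the front modes become $(z,\mu/\rho)$. The value of (5) for the new plant is thus $\rho^*/\rho<1$. Propositions 1 and 2 bound $\tilde x$ and $\tilde u$ by a constant, which gives (2). If $T=nK>0$, we use the word length $n$ in Section IV-B, and every round is then a slot. ∎

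### D. Proofs of Corollaries 1 and 2

By Theorem 1, some $\rho<1$ is attainable if and only if $\rho^*<1$. If every mode has $|\mu|<1$, this holds for $T=K=0$. Otherwise, the first maximum in (5) is below one exactly when $K>v$, and the second exactly when $T>h$. If $T=nK$ with $n\ge1$, these conditions force $nK>\max(h,v)$. They are met by $n=1$ and $K=\lfloor\max(h,v)\rfloor+1$. This proves Corollary 1.

Since (1) is linear, a protocol can be rescaled to any amplitude. The statements on $\kappa_M$ therefore follow from Theorem 1 with $\rho=1$.

For the last estimate in Corollary 2, let $G\ge1$ and $G_1$ be the constants in (2) for the factors $\rho$ and $1$. Run the protocol for $\rho$ at amplitude $\bar x$. If $\bar w=0$, this suffices. Otherwise, let $t_1$ be the last time with $\bar x\rho^{t_1}\ge\bar w$, or zero if there is none. The disturbance bound of that protocol holds for $t<t_1$, so $\|x_{i,t}\|\le G\rho^t\bar x$ up to time $t_1$, and $\|x_{i,t_1}\|\le G\bar w/\rho$. At time $t_1$, start the protocol for the factor $1$ at amplitude $G\bar w/\rho$. It keeps $\|x_{i,t}\|\le G_1G\bar w/\rho$ from then on. ∎
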